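\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HD}{x_{n,p}^{\mathrm{HD}}}

\begin{document}
\begin{frontmatter}

\title{Sharp large deviations for smoothed sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the probability of a large error changes when a sample quantile is replaced by a weighted mean of $o(n)$ neighbouring order statistics. The population has a smooth positive density. For nonnegative weights we prove a tail formula, with a bound on the relative error, which is uniform from the normal zone up to deviations of fixed size. It yields explicit Bahadur--Rao type expansions. Centred nonnegative weights with spread $m_n\to\infty$ lower the logarithm of the probability of a fixed deviation by an amount of order $m_n$. For the Harrell--Davis estimator, given a moment of some positive order, this probability is asymptotic to $c_0n^{-1/2}e^{-n\Lambda-c_1\sqrt n}$ with explicit constants. If the partial sums of the weights have a negative limiting minimum, as for symmetric higher-order kernels, the exponential rate is worse than that of the sample quantile beyond a distribution-free level. This level is the exact threshold for log-concave densities.
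\end{abstract}

\begin{keyword}
kernel quantile estimators, Harrell--Davis estimator, Cram\'er moderate deviations, sharp large deviations, spacings
\MSC primary 60F10; secondary 62G30
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $n$ independent copies of a random variable $X$ with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$. Fix $p\in(0,1)$. The usual estimator of $x_p=Q(p)$ is the sample quantile $x_{n,p}=X_{(\lceil np\rceil)}$. A smoothed sample quantile is a statistic
$$L_n=\sum_{i=1}^n w_iX_{(i)},\qquad \sum_{i=1}^n w_i=1,$$
whose weights $w_i=w_{n,i}$ concentrate near $i=np$. The kernel quantile estimator with kernel $K$ and bandwidth $h$ has
\begin{equation}\label{kernel}
w_i=\int_{(i-1)/n}^{i/n}\frac1hK\Big(\frac{y-p}{h}\Big)dy .
\end{equation}
For the estimator $\HD$ of Harrell and Davis \cite{HD}, $w_i$ is the mass given to $((i-1)/n,i/n]$ by the beta law with parameters $(n+1)p$ and $(n+1)(1-p)$.

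The tails of $x_{n,p}$ are binomial tails, and they have been studied by Book \cite{Book}, Nevzorov \cite{Nev}, Xu and Miao \cite{XM} and Fan \cite{Fan}. Throughout the paper we associate with a deviation $t$ the quantities
$$x=x_p+t,\qquad q=F(x),\qquad \tau=\ln\frac{q(1-p)}{p(1-q)},$$
$$\Lambda(t)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q},$$
and we put $\sigma_p=\sqrt{p(1-p)}$. Xu and Miao showed that $\PP(x_{n,p}-x_p\ge t)$ has exponential rate $\Lambda(t)$. Fan proved a Cram\'er type theorem for $x_{n,p}$ and gave an expansion of Bahadur--Rao type, according to which this probability has order $n^{-1/2}e^{-n\Lambda(t)}$.

Smoothing is known to help in the normal zone. Reiss \cite{Reiss} and Falk \cite{Falk84} showed that $x_{n,p}$ is deficient with respect to suitable smoothed quantiles, although the gain in mean squared error is only of second order; see also Sheather and Marron \cite{SM}. For kernel quantile estimators, Berry--Esseen bounds are due to Falk \cite{Falk85} and Xiang \cite{Xiang}, and an Edgeworth expansion to Maesono and Penev \cite{MP}. Further out in the tails, the results known to us concern $L$-statistics whose weight function does not shrink with $n$. They include logarithmic asymptotics \cite{GOR}, Cram\'er type theorems in zones up to $o(n^{1/6})$ \cite{VV,CVV,BZ,Grib}, and a saddlepoint approximation for the trimmed mean \cite{HJQZ}. We know of no sharp large deviation theorem for kernel quantile estimators or for $\HD$.

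This paper determines what smoothing does to the expansion considered by Fan. The effect is much larger than in the normal zone. Centred nonnegative weights keep the rate $\Lambda(t)$, but add to the exponent a second term proportional to their spread. For $\HD$ this term has order $\sqrt n$. Negative weights can lower the rate itself.

Section \ref{sec2} contains the statements and comments on them. The proofs are given in Section \ref{sec3}.

\section{Main results}\label{sec2}

Put $N=n+1$ and $W_j=\sum_{i\le j}w_i$ for $0\le j\le n$. Sums over $j$ run from $0$ to $n$ unless stated otherwise. Fix $T>0$. We use the following conditions.
\begin{itemize}
\item[(A1)] The density $f$ is positive on an open interval containing $[x_p,x_p+T]$ and vanishes outside this interval. It is continuously differentiable in a neighbourhood of $[x_p,x_p+T]$.
\item[(A2)] $\sum_iw_i=1$ and $\sum_i|w_i|=O(1)$. There are integers $k<np<l$, depending on $n$, such that $l-k=o(n)$ and $w_i=0$ unless $k<i<l$. The numbers $\alpha_n=\max_j(-W_j)\ge0$ converge to a limit $\alpha$.
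\end{itemize}
We measure the spread of the weights by
$$m_n=\sum_i|w_i|\,(1+|i-np|),\qquad s_n^2=\sum_i|w_i|\,(1+|i-np|)^2 .$$
Under (A2) we have $1\le m_n=o(n)$, $m_n=O(s_n)$ and $s_n^2=o(nm_n)$.

For example, let $K$ be bounded and compactly supported with integral $1$, and put $\mathcal K(y)=\int_{-\infty}^yK$. If $h\to0$ and $nh\to\infty$, the weights (\ref{kernel}) satisfy (A2) with $\alpha=-\min\mathcal K$ and $m_n\asymp s_n\asymp nh$. Here $a\asymp b$ means that $a/b$ stays between two positive constants.

We state the results for upper tails. For lower tails, apply them to $-X$, $1-p$ and the weights $w_{N-i}$.

The first theorem gives the exponential rate. For $0<y\le y'<1$, let
$$H(y,y')=p\ln\frac py+(1-p)\ln\frac{1-p}{1-y'},$$
and define
\begin{equation}\label{rate}
\Lambda_\alpha(t)=\min\big\{H(y,y'):\ y\le y',\ \ Q(y')+\alpha\big(Q(y')-Q(y)\big)\ge x\big\}.
\end{equation}
The point $(q,q)$ is admissible and $H(q,q)=\Lambda(t)$. A point with $y<y'$ describes a sample with a macroscopic gap near rank $np$. The next condition says that such a gap is not favoured.
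\begin{itemize}
\item[(A3)] For every $t\in[0,T]$, we have $\alpha(e^\tau-1)<1$, and the minimum in (\ref{rate}) is attained only at $(q,q)$.
\end{itemize}

\begin{theorem}\label{th1}
Assume (A1) and (A2). For $0<t\le T$,
$$\lim_{n\to\infty}\frac1n\ln\PP(L_n-x_p\ge t)=-\Lambda_\alpha(t).$$
With $q_c=p(1+\alpha)/(p+\alpha)$, the following statements hold.
\begin{enumerate}
\item[(i)] If $q>q_c$, then $\Lambda_\alpha(t)<\Lambda(t)$.
\item[(ii)] If $f$ is log-concave and $q\le q_c$, then $\Lambda_\alpha(t)=\Lambda(t)$.
\item[(iii)] Condition (A3) holds if $\alpha=0$, in particular for nonnegative weights. It also holds if $f$ is log-concave and $F(x_p+T)<q_c$. For any $f$ and $\alpha$, it holds when $T$ is small enough.
\end{enumerate}
\end{theorem}

If $K$ is symmetric and $\int y^2K(y)dy=0$, then $\int_{-\infty}^0|y|\mathcal K(y)dy=0$, so that $\alpha>0$ and $q_c<1$. Thus statement (i) applies to every symmetric higher-order kernel of the above type.

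We turn to sharp asymptotics. For $0=u_0<u_1<\dots<u_n<u_N=1$, put
$$G(u)=\sum_iw_iQ(u_i),\qquad J(u)=-\sum_j\ln\big(N(u_{j+1}-u_j)\big).$$
The function $J$ is the criterion of the maximum spacing method \cite{Ran}. Define
$$I_n(t)=\min\{J(u):\ G(u)\ge x\},\qquad b_n=\sum_iw_iQ(i/N)-x_p .$$
Note that $b_n=O(m_n/n)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $M(z)=e^{z^2/2}(1-\Phi(z))$.

\begin{theorem}\label{th2}
Assume (A1)--(A3). Then, uniformly for $b_n\le t\le T$,
$$\PP(L_n-x_p\ge t)=e^{-I_n(t)}M(z)\bigg[1+O\bigg(\frac{m_n}{n}+\frac{1}{\sqrt n\,(1+z)}\bigg)\bigg],$$
where $z=\sqrt n\,\big(q-F(x_p+b_n)\big)/\sigma_p$.
\end{theorem}

For fixed $t>0$ the relative error is $O(m_n/n)$. For a kernel estimator it is therefore $O(h)$, however slowly $h$ tends to $0$. In the moderate zone we obtain a Cram\'er type result. For $L_n=x_{n,p}$ its error term is that of \cite[Theorem 2.1]{Fan}.

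\begin{corollary}\label{cor1}
Assume (A1) and (A2). Uniformly for $0\le y=o(\sqrt n)$,
$$\ln\frac{\PP\big(\sqrt nf(x_p)(L_n-x_p-b_n)/\sigma_p\ge y\big)}{1-\Phi(y)}
=O\bigg(\frac{1+y^3}{\sqrt n}+(1+y^2)\frac{m_n}{n}\bigg).$$
\end{corollary}

Next we make the exponent explicit. Let $\mu_n=\sum_iiw_i$, and put
$$\psi_\tau(w)=\ln\big(1+(e^\tau-1)w\big)-\tau w,\qquad
\Psi_n(\tau)=\sum_j\psi_\tau(W_j)-\tau(\mu_n-np),$$
$$g_{n,i}=\sum_{j<i}\frac1{1+(e^\tau-1)W_j},\qquad
D_n(\tau)=\frac12\sum_{i,i'}w_iw_{i'}(g_{n,i}-g_{n,i'})^2 .$$

\begin{theorem}\label{th3}
Assume (A1)--(A3), and let $t_n/(n^{-1/2}+m_n/n)\to\infty$. Then, uniformly for $t_n\le t\le T$,
$$\PP(L_n-x_p\ge t)=\frac{\exp\big\{-n\Lambda(t)-\Psi_n(\tau)-R_n(t)+o(1+s_n^2/n)\big\}}{(e^\tau-1)\,\sigma_p\sqrt{2\pi n}},$$
where
$$R_n(t)=\frac1{2n\sigma_p^2}\bigg(\Psi_n'(\tau)^2+(q-p)e^\tau\frac{f'(x)}{f(x)^2}D_n(\tau)\bigg)=O\Big(\frac{s_n^2}{n}\Big).$$
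\end{theorem}

\begin{remark}
Three comments on Theorem \ref{th3} are in order.
\begin{enumerate}
\item The formula is an asymptotic equivalence when $s_n=O(\sqrt n)$. When $s_n=o(\sqrt n)$, the term $R_n$ can be dropped, and the population enters only through $q$.
\item For the sample quantile every $W_j$ is $0$ or $1$, and we get
\begin{equation}\label{sq}
\PP(x_{n,p}-x_p\ge t)=\frac{e^{\tau(\lceil np\rceil-np)}}{e^\tau-1}\,\frac{e^{-n\Lambda(t)}}{\sigma_p\sqrt{2\pi n}}\,[1+o(1)].
\end{equation}
This case is classical, being the lattice form of the Bahadur--Rao asymptotics \cite{BR}. In \cite[Theorem 2.2]{Fan} the first fraction is replaced by $1/\tau$, because the non-lattice form is applied there to Bernoulli variables. That constant should be corrected as in (\ref{sq}); it is the average of the true one over $\lceil np\rceil-np\in[0,1]$.
\item When (A3) fails we obtain only the logarithmic result of Theorem \ref{th1}.
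\end{enumerate}
\end{remark}

Comparing Theorem \ref{th3} with (\ref{sq}) gives the gain due to smoothing.

\begin{corollary}\label{cor2}
Assume (A1) and (A2), with $w_i\ge0$, $\mu_n=np+O(1)$ and $m_n\to\infty$. For every fixed $t\in(0,T]$,
$$\ln\frac{\PP(x_{n,p}-x_p\ge t)}{\PP(L_n-x_p\ge t)}\ \sim\ \sum_j\psi_\tau(W_j)\ \asymp\ m_n .$$
\end{corollary}

For a symmetric nonnegative kernel the sum is a Riemann sum, asymptotic to $nh\int\psi_\tau(\mathcal K(y))dy$. So at a fixed deviation the gain outweighs the bias for every bandwidth with $h\to0$ and $nh\to\infty$, even when the bias is much larger than $n^{-1/2}$.

The Harrell--Davis estimator lies on the borderline $s_n\asymp\sqrt n$, and it gives positive weight to all order statistics. Let $Z$ be standard normal, and put
$$\Gamma(\tau)=\int_{-\infty}^\infty\psi_\tau(\Phi(y))\,dy,\qquad
g_\tau(y)=\int_0^y\frac{ds}{1+(e^\tau-1)\Phi(s)} .$$

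\begin{theorem}\label{th4}
Assume (A1) and $\EE|X|^\kappa<\infty$ for some $\kappa>0$. Let $\sqrt n\,t_n\to\infty$. Then, uniformly for $t_n\le t\le T$,
$$\PP(\HD-x_p\ge t)=\frac{\exp\big\{-n\Lambda(t)-\sigma_p\Gamma(\tau)\sqrt n-A(t)\big\}}{2\sinh(\tau/2)\,\sigma_p\sqrt{2\pi n}}\,[1+o(1)],$$
where
\begin{align*}
A(t)={}&\frac{\Gamma'(\tau)^2}{2}-\frac{1-2p}{3}(e^\tau-1)\,\EE\big[(Z^2-1)g_\tau'(Z)\big]\\
&+(q-p)e^\tau\frac{f'(x)}{2f(x)^2}\,\mathrm{Var}\,g_\tau(Z).
\end{align*}
\end{theorem}

On $(0,T]$ we have $\Gamma(\tau)\asymp t^2$ and $A(t)=O(t)$. Hence, in the range of Theorem \ref{th4}, the tails of $\HD$ and $x_{n,p}$ are equivalent if and only if $t=o(n^{-1/4})$.

\section{Proofs of Theorems}\label{sec3}

Below, $n$ is large, and $c,C$ are positive constants which do not depend on $n$, $t$, $i$ or $j$. All $O$ and $o$ terms are uniform in $t$, $i$ and $j$. We write $L_n=G(U)$, where $U_1<\dots<U_n$ are uniform order statistics. By (A1), $Q$ is continuous and strictly increasing on $(0,1)$. In a neighbourhood of $[p,F(x_p+T)]$ it is of class $C^2$ with $Q'>0$.

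\subsection{Proof of Theorem \ref{th1}}

Summation by parts gives
\begin{equation}\label{abel}
G(u)=Q(u_l)-\sum_{j=k}^{l-1}W_j\big(Q(u_{j+1})-Q(u_j)\big)\le Q(u_l)+\alpha_n\big(Q(u_l)-Q(u_k)\big).
\end{equation}
We also have
\begin{equation}\label{Hlow}
H(y,y')\ge H(y',y')+p(y'-y),\qquad H(y,y)\ge2(y-p)^2,
\end{equation}
the second bound being Pinsker's inequality. The level sets of $H$ are compact in $\{0<y\le y'<1\}$. With (\ref{abel}), this gives the following fact.
\begin{itemize}
\item[(C)] Suppose that, along a sequence of values of $n$, the configurations $u$ satisfy $\liminf G(u)\ge x$ and $H(u_k,u_l)=O(1)$. Then a subsequence of $(u_k,u_l)$ converges to a point admissible in (\ref{rate}).
\end{itemize}
The density of $(U_k,U_l)$ at $(y,y')$ is at most
$$\frac{n!}{(k-1)!\,(l-k-1)!\,(n-l)!}\,y^{k-1}(1-y')^{n-l}.$$
By Stirling's formula there is a sequence $\eta_n\to0$ such that this is at most
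\begin{equation}\label{dens}
\exp\{-n(1-\eta_n)H(y,y')+n\eta_n\}.
\end{equation}
By (C), $\inf\{H(u_k,u_l):G(u)\ge x\}\ge\Lambda_\alpha(t)-o(1)$. Integrating (\ref{dens}) proves the upper bound.

For the lower bound, take $y<y'$ satisfying the constraint in (\ref{rate}) strictly. Such points approximate any minimizer, since $y'$ may be increased. Choose $j\in[k,l-1]$ with $W_j=-\alpha_n$, and consider the event
$$U_k,\dots,U_j\in(y-\eta,y),\qquad U_{j+1},\dots,U_l\in(y',y'+\eta).$$
Since $\sum|w_i|=O(1)$, it implies $L_n\ge x$ when $\eta$ is small and $n$ is large. Its probability is at least
$$\frac{n!\,(y-\eta)^{k-1}\eta^{l-k+1}(1-y'-\eta)^{n-l}}{(k-1)!\,(l-k+1)!\,(n-l)!}=e^{-nH(y-\eta,\,y'+\eta)+o(n)}.$$
Letting $\eta\to0$ and optimizing over $(y,y')$ completes the proof of the limit.

Since $e^\tau-1=(q-p)/(p(1-q))$, the numbers $1-\alpha(e^\tau-1)$ and $q_c-q$ have the same sign. Use the variables $\xi=Q(y)$ and $\xi'=Q(y')$. The constraint becomes $\xi'-x\ge-\alpha(\xi'-\xi)$, and the tangent plane of $H(F(\xi),F(\xi'))$ at $(x,x)$ is
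\begin{equation}\label{tangent}
\Lambda(t)+\frac pqf(x)\big[(\xi'-\xi)+(e^\tau-1)(\xi'-x)\big].
\end{equation}
On the admissible set the bracket is at least $(1-\alpha(e^\tau-1))(\xi'-\xi)$, with equality when the constraint is active. Taking the constraint active and $\xi'-\xi$ small proves (i).

If $f$ is log-concave, so are $F$ and $1-F$. Then $H(F(\xi),F(\xi'))$ is convex and lies above (\ref{tangent}), which proves (ii).

For (iii) it suffices to show that every minimizer has $y=y'$, because $H(y,y)$ is strictly increasing on $[p,1)$. If $\alpha=0$, this follows from (\ref{Hlow}). If $f$ is log-concave and $q<q_c$, it follows from the bound just obtained. Finally, let $t$ be small. Then $q<q_c$, and by (\ref{Hlow}) every minimizer is close to $(p,p)$. The constraint therefore gives $q-y'\le C(y'-y)$. The convex function $y\mapsto H(y,y)$ has derivative
$$\theta_0=\frac{q-p}{q(1-q)}$$
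at $q$, so $H(y,y')\ge\Lambda(t)+(p-C\theta_0)(y'-y)$. Since $\theta_0\to0$ as $t\to0$, we get $y=y'$. \hfill\qed

\subsection{Proof of Theorem \ref{th2}}

We represent the order statistics by exponential variables and linearize $Q$, a device used in \cite{Bj,CVV}. Here the linearization is made at a minimizer of $J$, after a Cram\'er change of measure which makes this minimizer the typical sample. Related saddlepoint methods for spacings are reviewed in \cite{Gatto}. Expansions with the factor $M$ for sums of independent variables appear in \cite{FGL}.

In this subsection $b_n\le t\le T$. Call $u$ \emph{$\delta$-local} if $u_k,u_l\in[q-\delta,q+\delta]$.

\begin{lemma}\label{lem1}
We have $I_n(t)\le n\Lambda(t)+o(n)$. The minimum defining $I_n(t)$ is attained, and every minimizer has $u_k=q+o(1)$ and $u_l=q+o(1)$. For each $\delta>0$ there is $c_\delta>0$ such that
$$\PP(L_n\ge x,\ U\text{ is not $\delta$-local})\le e^{-I_n(t)-c_\delta n}.$$
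\end{lemma}

\noindent\emph{Proof.}
Fix a small $\eta>0$. Take $u_i=q+\eta+(i-k)/N$ for $k\le i\le l$, with equal spacings below $u_k$ and equal spacings above $u_l$. Then $G(u)=Q(q+\eta)+o(1)\ge x$ and $J(u)=nH(q+\eta,q+\eta)+o(n)$. Since $\eta$ is arbitrary, the first claim follows. The minimum is attained because $G$ is continuous and $J$ has compact level sets.

By (C) and (A3), there is $c_\delta>0$ such that $H(u_k,u_l)\ge\Lambda(t)+2c_\delta$ whenever $G(u)\ge x$ and $u$ is not $\delta$-local. Indeed, otherwise we could pass to a subsequence along which $t$ converges in $[0,T]$ and obtain a second minimizer in (\ref{rate}). The probability bound now follows from (\ref{dens}). By the inequality of arithmetic and geometric means,
$$e^{-J(u)}\le\Big(\frac{Nu_k}{k}\Big)^k\Big(\frac N{l-k}\Big)^{l-k}\Big(\frac{N(1-u_l)}{N-l}\Big)^{N-l}.$$
So $e^{-J(u)}$ also obeys a bound of the form (\ref{dens}), with $(y,y')=(u_k,u_l)$. Hence, for each $\delta$, every minimizer is $\delta$-local when $n$ is large. \hfill\qed

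\medskip
From now on $u$ is a minimizer. Put $\eps=m_n/n$, $i_0=\lceil np\rceil$ and $r_i=\eps+|i-np|/n$. Then
\begin{equation}\label{ri}
\sum_i|w_i|r_i=O(\eps),\qquad\sum_i|w_i|r_i^2=O(s_n^2/n^2)=o(\eps).
\end{equation}
The linearization of $G$ at $u$ is described by
$$\omega=\sum_iw_iQ'(u_i),\quad v_i=\frac{w_iQ'(u_i)}{\omega},\quad V_j=\sum_{i\le j}v_i,\quad\bar u=\sum_iv_iu_i .$$
By Lemma \ref{lem1}, $\omega=Q'(q)+o(1)$ and $v_i=w_i(1+o(1))$. Finally, let
$$\lambda_j=\frac1{N(u_{j+1}-u_j)},\qquad\lambda_j^0=\frac pq\big(1+(e^\tau-1)W_j\big),$$
$$a_j=1-\bar u-V_j,\qquad\beta_j=\frac{a_j}{\lambda_j},\qquad B^2=\sum_j\beta_j^2 .$$
These definitions give $I_n(t)=\sum_j\ln\lambda_j$, $\sum_j1/\lambda_j=N$ and $\sum_j\beta_j=0$.

\begin{lemma}\label{lem2}
We have $G(u)=x$, and $\lambda_j=1-\theta a_j$ for some $\theta\in[0,C]$. Moreover,
\begin{equation}\label{lam}
c\le\lambda_j\le C,\qquad\lambda_j=\lambda_j^0+O(\eps),\qquad u_i=q+O(r_i)\ \ (k\le i\le l),
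\end{equation}
\begin{equation}\label{thetaB}
B^2\asymp n,\qquad\theta B=z\,(1+O(\eps)).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
If $G(u)>x$, then $u$ is an unconstrained local minimizer of the convex function $J$. So $u_i=i/N$ and $G(u)=x_p+b_n\le x$, a contradiction. Thus $G(u)=x$.

Near $u$ the function $G$ is of class $C^1$ with nonzero gradient, and $\partial J/\partial u_i=N(\lambda_i-\lambda_{i-1})$. The Lagrange condition gives $\lambda_i-\lambda_{i-1}=\theta v_i$ with $\theta\ge0$. Hence
\begin{equation}\label{affine}
\lambda_j=\lambda_0+\theta V_j=(1-V_j)\lambda_0+V_j\lambda_n .
\end{equation}
Multiplying by $u_{j+1}-u_j$ and summing, we find $1=\lambda_0+\theta(1-\bar u)$. Thus $\lambda_j=1-\theta a_j$.

We have $\lambda_j=\lambda_0$ for $j<k$ and $\lambda_j=\lambda_n$ for $j\ge l$. By Lemma \ref{lem1},
$$\lambda_0=\frac k{Nu_k}=\frac pq+o(1),\qquad\lambda_n=\frac{N-l}{N(1-u_l)}=\frac{1-p}{1-q}+o(1).$$
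So $\theta=\lambda_n-\lambda_0\le C$, and $\lambda_j=\lambda_j^0+o(1)$ by (\ref{affine}). The first part of (A3) gives $c\le\lambda_j^0\le C$; for $t<0$, use $\tau=o(1)$. This proves the first claim in (\ref{lam}).

It follows that $u_i-u_{i_0}=O(r_i)$. The equation $G(u)=x$ and (\ref{ri}) then give $u_{i_0}=q+O(\eps)$. Hence $u_i=q+O(r_i)$, $\bar u=q+O(\eps)$ and $\sum_i|v_i-w_i|=O(\eps)$. Next,
\begin{equation}\label{step}
\sum_{j<i_0}|V_j|+\sum_{j\ge i_0}|1-V_j|\le\sum_i|v_i|\,|i-i_0|=O(m_n).
\end{equation}
Therefore $Nu_{i_0}=\sum_{j<i_0}1/\lambda_j=i_0/\lambda_0+O(m_n)$, that is, $\lambda_0=p/q+O(\eps)$. Likewise $\lambda_n=(1-p)/(1-q)+O(\eps)$. With (\ref{affine}), this proves the rest of (\ref{lam}).

We now have
$$\beta_0=\frac{q(1-q)}p+O(\eps),\qquad\beta_n=-\frac{q(1-q)}{1-p}+O(\eps).$$
Also $|\beta_j-\beta_0|\le C|V_j|$ and $|\beta_j-\beta_n|\le C|1-V_j|$. By (\ref{step}),
\begin{equation}\label{B}
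B=\sqrt n\,\frac{q(1-q)}{\sigma_p}\,(1+O(\eps)).
\end{equation}
Since $1/\lambda_j=1+\theta\beta_j$, we get in the same way
$$u_i-\frac iN=\frac\theta N\sum_{j<i}\beta_j=\theta q(1-q)\big(1+O(r_i)\big).$$
Let $\hat q=F(x_p+b_n)$, so that $i/N=\hat q+O(r_i)$. In the relevant range, the divided difference $Q[y,y']=\int_0^1Q'(y+s(y'-y))ds$ is Lipschitz and bounded away from $0$. Hence
\begin{align*}
(q-\hat q)\,Q[\hat q,q]=t-b_n&=\sum_iw_i\Big(u_i-\frac iN\Big)Q\Big[\frac iN,u_i\Big]\\
&=\theta q(1-q)\,Q[\hat q,q]\,(1+O(\eps)).
\end{align*}
Together with (\ref{B}), this gives (\ref{thetaB}). \hfill\qed

\medskip
We now prove the theorem in three steps.

\medskip\noindent\emph{Step 1: change of measure.}
Let $E_0,\dots,E_n$ be independent standard exponential variables with sum $S$. We may take $U_i=S^{-1}\sum_{j<i}E_j$, and then $U$ is independent of $S$. Let $\tP$ be the law under which the $E_j$ are independent exponentials with means $1/\lambda_j$. Put
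$$Y=\sum_ja_jE_j=S\sum_iv_i(U_i-u_i).$$
By Lemma \ref{lem2}, $d\PP/d\tP=e^{-I_n(t)-\theta Y}$. Under $\tP$, the variable $Y$ has mean $0$ and variance $B^2$.

We shall use Bernstein's inequality in the following form. If $\Sigma$ is a linear combination, with bounded coefficients, of at most $d$ of the variables $E_j-1/\lambda_j$, then
\begin{equation}\label{bern}
\tP(|\Sigma|>y)\le2\exp\Big\{-\frac{cy^2}{d+y}\Big\},\qquad\text{and hence}\qquad\tE\Sigma^4\le Cd^2 .
\end{equation}
Let $\delta>0$ be a small constant, to be fixed in Step 3. Let $\Omega$ be the event that $U$ is $\delta$-local and $N/2\le S\le2N$. By Lemma \ref{lem1} and the independence of $U$ and $S$ under $\PP$,
$$\PP(L_n\ge x,\ \Omega^c)\le e^{-I_n(t)-c_\delta n}+2e^{-cn}\,\PP(L_n\ge x).$$
Under $\tP$ the sum $\sum_{j<i}E_j$ has mean $Nu_i$, so $\tP(\Omega^c)$ is exponentially small by (\ref{bern}). Let $\mathcal D$ be the event that $\Omega$ occurs together with exactly one of $\{L_n\ge x\}$ and $\{Y\ge0\}$. Since $\theta\ge0$, we obtain, for some $c'>0$ depending on $\delta$,
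\begin{multline}\label{decomp}
e^{I_n(t)}\,\PP(L_n\ge x)\,\big(1+O(e^{-c'n})\big)\\
=\tE[e^{-\theta Y};Y\ge0]+O\big(\tE[e^{-\theta Y};\mathcal D]+e^{-c'n}\big).
\end{multline}

\noindent\emph{Step 2: the main term.}
Under $\tP$, the variable $Y/B$ has characteristic function $\prod_j(1-\mathrm is\beta_j/B)^{-1}$. Here $|\beta_j|/B\le C/\sqrt n$ for all $j$, and $\beta_j/B\ge c/\sqrt n$ for $j<k$. For $|s|\le n^{1/6}$ the product equals
$$e^{-s^2/2}\Big(1+\kappa_3(\mathrm is)^3+O\big((s^4+s^6)/n\big)\Big),\qquad\kappa_3=\frac{\sum_j\beta_j^3}{3B^3}=O(n^{-1/2}).$$
For all $s$ its modulus is at most $(1+cs^2/n)^{-k/2}$. By Fourier inversion, the density of $Y/B$ is
$$\phi(y)\big(1+\kappa_3(y^3-3y)\big)+O(n^{-1})=\phi(y)+O\big(|y|n^{-1/2}+n^{-1}\big).$$
Recall that $M(z)=\int_0^\infty e^{-zy}\phi(y)dy$. For $z\ge0$ it follows that $M(z)\asymp(1+z)^{-1}$ and $|M'(z)|\le C(1+z)^{-2}$.

If $\theta B\ge1$, the expansion of the density gives
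$$\tE[e^{-\theta Y};Y\ge0]=M(\theta B)+O\big(n^{-1/2}(\theta B)^{-2}+n^{-1}(\theta B)^{-1}\big).$$
If $\theta B<1$, the Berry--Esseen theorem gives the same formula with error $O(n^{-1/2})$, since $e^{-\theta By}\mathbf 1(y\ge0)$ has total variation at most $2$. By (\ref{thetaB}), in both cases
\begin{equation}\label{mainterm}
\tE[e^{-\theta Y};Y\ge0]=M(z)\Big[1+O\Big(\eps+\frac1{\sqrt n(1+z)}\Big)\Big].
\end{equation}

\noindent\emph{Step 3: the error of linearization.}
Since $M(z)\ge c/\sqrt n$, it remains to prove that
\begin{equation}\label{goal}
\tE[e^{-\theta Y};\mathcal D]=O(\eps/\sqrt n).
\end{equation}
In this step $c$ and $C$ do not depend on $\delta$. Put $\xi_i=U_i-u_i$ and $\bar\xi=\sum_iv_i\xi_i=Y/S$. On $\Omega$ we have $|\bar\xi|\le C\delta$, and Taylor's formula gives
$$|L_n-x-\omega\bar\xi|\le C\sum_i|w_i|\xi_i^2\le C\bar\xi^{\,2}+C\sum_i|w_i|(\xi_i-\xi_{i_0})^2 .$$
On $\mathcal D$ the left side is at least $\omega|\bar\xi|$. For small $\delta$ we can absorb the term $C\bar\xi^{\,2}$, so that
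\begin{equation}\label{xibar}
|\bar\xi|\le C\sum_i|w_i|(\xi_i-\xi_{i_0})^2\qquad\text{on }\mathcal D .
\end{equation}
For $k\le i\le l$, define
$$\zeta_i=\sum_{j<i}\Big(E_j-\frac1{\lambda_j}\Big)-\sum_{j<i_0}\Big(E_j-\frac1{\lambda_j}\Big),\qquad\zeta=\sum_jV_j\Big(E_j-\frac1{\lambda_j}\Big).$$
Then
$$S(\xi_i-\xi_{i_0})=\zeta_i-(u_i-u_{i_0})(S-N),\qquad(1-\bar u)(S-N)=Y+\zeta .$$
Inserting these identities in (\ref{xibar}) and using (\ref{ri}), we get on $\mathcal D$
$$|Y|\le\frac Cn\Big(\sum_i|w_i|\zeta_i^2+\eps\zeta^2+\eps Y^2\Big).$$
The last term can be absorbed, because $|Y|\le Cn$ on $\Omega$ and $\eps\to0$. Moreover, on $\Omega$ we have $|\zeta_i|\le S(U_l-U_k)+N(u_l-u_k)\le5\delta n$ and $|\zeta|\le Cn$. Thus $\mathcal D\subset\{|Y|\le\Delta\}\cap\Omega'$, where
$$\Delta=\frac Cn\Big(\sum_i|w_i|\zeta_i^2+\eps\zeta^2\Big),\qquad\Omega'=\Big\{\max_i|\zeta_i|\le5\delta n,\ |\zeta|\le Cn\Big\}.$$

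Neither $\Delta$ nor $\Omega'$ depends on $E_0,\dots,E_{k-1}$. Given the other $E_j$, the variable $Y$ is a translate of $(1-\bar u)\sum_{j<k}E_j$, whose gamma density is bounded by $C/\sqrt n$. Consequently,
$$\tE[e^{-\theta Y};\mathcal D]\le\frac C{\sqrt n}\tE[\Delta e^{\theta\Delta};\Omega']\le\frac C{\sqrt n}\big(\tE\Delta^2\big)^{1/2}\big(\tE[e^{2\theta\Delta};\Omega']\big)^{1/2}.$$
By Minkowski's inequality and (\ref{bern}),
$$\big(\tE\Delta^2\big)^{1/2}\le\frac Cn\Big(\sum_i|w_i|\,|i-i_0|+\eps n\Big)\le C\eps .$$
By convexity,
$$e^{2\theta\Delta}\le\sum_i|w_i|e^{C\zeta_i^2/n}+e^{C\eps\zeta^2/n}.$$
Since $l-k=o(n)$, (\ref{bern}) gives $\tP(|\zeta_i|>y)\le2e^{-cy^2/(\delta n)}$ for $y\le5\delta n$. It also gives $\tP(|\zeta|>y)\le2e^{-cy^2/n}$ for $y\le Cn$. Fix $\delta$ so small that $c/\delta\ge2C$. Integrating these tail bounds, and using $\eps\to0$, we obtain $\tE[e^{2\theta\Delta};\Omega']=O(1)$. This proves (\ref{goal}). The theorem follows from (\ref{decomp}), (\ref{mainterm}) and (\ref{goal}). \hfill\qed

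\subsection{Proof of Corollary \ref{cor1}}

By Theorem \ref{th1}(iii) we may decrease $T$ so that (A3) holds. Take $t=b_n+y\sigma_p/(\sqrt nf(x_p))$. Then $z$ and $\theta B$ are both equal to $y(1+O(\eps+y/\sqrt n))$, and $\theta=O(y/\sqrt n)$. Since $\sum_j\beta_j=0$,
$$I_n(t)=-\sum_j\ln(1+\theta\beta_j)=\frac{\theta^2B^2}2+O(n\theta^3)=\frac{y^2}2+O\Big(\eps y^2+\frac{y^3}{\sqrt n}\Big).$$
Also $M(z)=M(y)(1+O(\eps+y/\sqrt n))$. Now apply Theorem \ref{th2}. \hfill\qed

\subsection{Proof of Theorem \ref{th3}}

We keep the notation of Lemma \ref{lem2}. Put $\gamma_j=\lambda_j^0/\lambda_j-1=O(\eps)$ and $\rho=\sum_iw_i(u_i-q)$. Summation by parts gives
\begin{equation}\label{two}
\sum_j\frac{1-W_j}{\lambda_j}=N(q+\rho),\qquad\sum_j\frac{W_j}{\lambda_j}=N(1-q-\rho).
\end{equation}
Since $\lambda_j^0=1-\theta_0(1-q-W_j)$, where $\theta_0=(q-p)/(q(1-q))$, it follows that $\sum_j\gamma_j=-N\theta_0\rho$. Hence
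\begin{equation}\label{three}
I_n(t)=\sum_j\ln\lambda_j^0+N\theta_0\rho+\sum_j\big(\gamma_j-\ln(1+\gamma_j)\big).
\end{equation}
We evaluate the three terms in turn.

Since $\sum_jW_j=N-\mu_n$, we have
\begin{equation}\label{Psi}
\Psi_n(\tau)=\sum_j\ln\big(1+(e^\tau-1)W_j\big)-\tau(N-np).
\end{equation}
Using $\Lambda(t)=\ln(p/q)+(1-p)\tau$, we get
\begin{equation}\label{first}
\sum_j\ln\lambda_j^0=n\Lambda(t)+\ln\frac{1-p}{1-q}+\Psi_n(\tau).
\end{equation}

For the second term, expand the equation $\sum_iw_i(Q(u_i)-Q(q))=0$. We have $Q''(q)/Q'(q)=-f'(x)/f(x)^2$, and $Q''$ is uniformly continuous in the relevant range. By (\ref{ri}) and (\ref{lam}),
$$\rho=\frac{f'(x)}{2f(x)^2}\sum_iw_i(u_i-q)^2+o(s_n^2/n^2).$$
In particular, $\rho=O(s_n^2/n^2)$. Furthermore,
$$\sum_iw_i(u_i-q)^2=\rho^2+\frac12\sum_{i,i'}w_iw_{i'}(u_i-u_{i'})^2,$$
and (\ref{lam}) gives
$$u_i-u_{i'}=\frac q{pN}(g_{n,i}-g_{n,i'})(1+O(\eps)),\qquad|g_{n,i}-g_{n,i'}|\le C|i-i'|.$$
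Thus $D_n(\tau)=O(s_n^2)$. Since $\theta_0q^2/p^2=(q-p)e^\tau/\sigma_p^2$,
\begin{equation}\label{second}
N\theta_0\rho=\frac{(q-p)e^\tau}{2n\sigma_p^2}\,\frac{f'(x)}{f(x)^2}\,D_n(\tau)+o(s_n^2/n).
\end{equation}

For the third term, differentiate (\ref{Psi}) to obtain
$$\sum_j\frac{1-W_j}{\lambda_j^0}=\frac qp\big(np-\Psi_n'(\tau)\big),\qquad\sum_j\frac{W_j}{\lambda_j^0}=\frac{1-q}{1-p}\big(N-np+\Psi_n'(\tau)\big).$$
Subtract these identities from (\ref{two}), using $1/\lambda_j-1/\lambda_j^0=\gamma_j/\lambda_j^0$. We have $\gamma_j=\gamma_0$ for $j<k$ and $\gamma_j=\gamma_n$ for $j\ge l$. The remaining indices contribute $O((l-k)\eps)=o(m_n)$, and $N\rho=o(m_n)$. Therefore
\begin{align*}
np\,\gamma_0&=\Psi_n'(\tau)+O(1)+o(m_n),\\
n(1-p)\gamma_n&=-\Psi_n'(\tau)+O(1)+o(m_n).
\end{align*}
In particular $\Psi_n'(\tau)=O(m_n)$, so that $R_n(t)=O(s_n^2/n)$. It also follows that
\begin{align}
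\sum_j\big(\gamma_j-\ln(1+\gamma_j)\big)&=\frac n2\big(p\gamma_0^2+(1-p)\gamma_n^2\big)+o(m_n^2/n)\nonumber\\
&=\frac{\Psi_n'(\tau)^2}{2n\sigma_p^2}+o(1+s_n^2/n).\label{third}
\end{align}

Finally, for $t\ge t_n$ we have $z\sim\sqrt n(q-p)/\sigma_p\to\infty$. Hence
$$\frac{1-q}{1-p}\,M(z)\sim\frac{(1-q)\sigma_p}{(1-p)(q-p)\sqrt{2\pi n}}=\frac1{(e^\tau-1)\sigma_p\sqrt{2\pi n}} .$$
Inserting (\ref{first})--(\ref{third}) in (\ref{three}) and applying Theorem \ref{th2} completes the proof. \hfill\qed

\subsection{Proof of Corollary \ref{cor2}}

Condition (A3) holds because $\alpha=0$. By Theorem \ref{th3}, (\ref{sq}) and $s_n^2/n=o(m_n)$, the logarithm of the ratio is $\sum_j\psi_\tau(W_j)+O(1)+o(m_n)$. The function $\psi_\tau$ vanishes at $0$ and $1$, and $-\psi_\tau''\asymp\tau^2$ on $[0,1]$. So $\psi_\tau(w)\asymp\tau^2w(1-w)$. If $\nu,\nu'$ are independent with $\PP(\nu=i)=\PP(\nu'=i)=w_i$, then
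$$2\sum_jW_j(1-W_j)=\EE|\nu-\nu'|\asymp\EE|\nu-\mu_n|=m_n+O(1).$$
This proves the corollary. \hfill\qed

\subsection{Proof of Theorem \ref{th4}}

Let $\pi_n$ be the beta density with parameters $Np$ and $N(1-p)$. By Stirling's formula,
\begin{equation}\label{beta}
\pi_n(y)=\sqrt{\frac N{2\pi}}\,\frac{\sigma_p\,e^{-NH(y,y)}}{y(1-y)}\,\big(1+O(n^{-1})\big)\le C\sqrt n\,e^{-nH(y,y)/2}.
\end{equation}
The inequality uses $1/(y(1-y))\le Ce^{CH(y,y)}$.

We first remove the distant order statistics. Let $k=\lfloor np-n^{3/4}\rfloor$ and $l=\lceil np+n^{3/4}\rceil$. Define $L_n$ by moving the Harrell--Davis weights $w_i^{\mathrm{HD}}$ with $i\notin(k,l)$ to the index $i_0$, so that
$$\HD-L_n=\sum_{i\notin(k,l)}w_i^{\mathrm{HD}}\big(X_{(i)}-X_{(i_0)}\big).$$
By (\ref{beta}) and (\ref{Hlow}), each of these weights is at most $e^{-c\sqrt n}$. Let $i'\in\{i,i_0\}$ and $d=\min(i',N-i')$. If $|X_{(i')}|>y$, then at least $d$ observations exceed $y$ in modulus. Markov's inequality gives
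$$\PP\big(w_i^{\mathrm{HD}}|X_{(i')}|>n^{-4}\big)\le2^n\big(C(n^4w_i^{\mathrm{HD}})^\kappa\big)^d\le2^n(w_i^{\mathrm{HD}})^{\kappa d/2}.$$
If $d\ge n^{3/4}$, this is at most $2^ne^{-cn^{5/4}}$. Otherwise $i'=i$ and $H(y,y)\ge c\ln n$ on $((i-1)/n,i/n)$, so that $w_i^{\mathrm{HD}}\le e^{-cn\ln n}$. Summing over $i$, we obtain
\begin{equation}\label{trunc}
\PP\big(|\HD-L_n|>n^{-2}\big)\le e^{-cn\ln n}.
\end{equation}
The expression claimed in the theorem is at least $e^{-Cn}$. It changes by a factor $1+o(1)$ when $t$ is shifted by $n^{-2}$, and (A1) persists when $T$ is slightly increased. By (\ref{trunc}), it therefore suffices to prove the theorem for $L_n$. The weights of $L_n$ satisfy (A2) and (A3), with $\alpha=0$ and $s_n=O(\sqrt n)$. So we only have to evaluate $\Psi_n$ and $R_n$ in Theorem \ref{th3}.

Let $\Phi_n$ be the distribution function of the beta variable, centred at $p$ and multiplied by $\sqrt N/\sigma_p$. Its density is
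$$\Phi_n'(y)=\phi(y)\Big(1+\frac{1-2p}{3\sigma_p\sqrt N}(y^3-3y)\Big)+O\big(n^{-1}e^{-cy^2}\big).$$
For $|y|\le n^{1/6}$ this follows from Taylor's formula in (\ref{beta}), and for larger $|y|$ from the upper bound there. Integration gives
\begin{equation}\label{edge}
\Phi_n(y)=\Phi(y)-\frac{1-2p}{3\sigma_p\sqrt N}(y^2-1)\phi(y)+O\big(n^{-1}e^{-cy^2}\big).
\end{equation}
The cumulative weights of $L_n$ are $W_j=\Phi_n(y_j)+O(e^{-c\sqrt n})$, where $y_j=(j-np)\ell$ and $\ell=\sqrt N/(n\sigma_p)$. Note that $1/\ell=\sigma_p\sqrt n+o(1)$.

The trapezoidal rule with mesh $\ell$ approximates $\int g$ with error $O(\ell^2\int|g''|)$. We apply it with mesh $1/n$ to the tail function of $\pi_n$. Since $\pi_n$ is unimodal with mean $p$ and maximum $O(\sqrt n)$,
$$\mu_n=\sum_j(1-W_j)=np+\frac12+O(n^{-1/2}).$$
Next, $\psi_\tau$ is smooth on $[0,1]$ and vanishes at both ends, so $\psi_\tau(\Phi(y))$ and its derivatives decay rapidly. The same rule and (\ref{edge}) yield
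$$\sum_j\psi_\tau(W_j)=\sigma_p\sqrt n\,\Gamma(\tau)-\frac{1-2p}3\int\psi_\tau'(\Phi(y))(y^2-1)\phi(y)\,dy+o(1).$$
Since $\psi_\tau'(\Phi(y))=(e^\tau-1)g_\tau'(y)-\tau$ and $\EE(Z^2-1)=0$, we conclude that
$$\Psi_n(\tau)=\sigma_p\sqrt n\,\Gamma(\tau)-\frac\tau2-\frac{1-2p}3(e^\tau-1)\EE\big[(Z^2-1)g_\tau'(Z)\big]+o(1).$$
The same computation for $\partial\psi_\tau/\partial\tau$ gives $\Psi_n'(\tau)=\sigma_p\sqrt n\,\Gamma'(\tau)+O(1)$.

It remains to treat $D_n$. By (\ref{edge}), $\sum_j|W_j-\Phi(y_j)|=O(1)$. As $g_\tau'$ is bounded and monotone,
$$g_{n,i}-g_{n,i_0}=g_\tau(y_i)/\ell+O(1).$$
The law with masses $w_i$ at the points $y_i$ converges to that of $Z$, together with its second moment. It therefore converges in the quadratic Wasserstein distance. The functions $g_\tau$ are $1$-Lipschitz, so $D_n(\tau)/(n\sigma_p^2)=\mathrm{Var}\,g_\tau(Z)+o(1)$ uniformly in $\tau$. Thus
$$\Psi_n(\tau)+R_n(t)=\sigma_p\sqrt n\,\Gamma(\tau)-\frac\tau2+A(t)+o(1).$$
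Since $e^{\tau/2}/(e^\tau-1)=1/(2\sinh(\tau/2))$, Theorem \ref{th3} gives the result. \hfill\qed

\begin{thebibliography}{99}

\bibitem{BR} Bahadur, R.R., Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

\bibitem{BZ} Bentkus, V., Zitikis, R. (1990). Probabilities of large deviations for $L$-statistics. \emph{Lithuanian Math. J.} 30, 215--222.

\bibitem{Bj} Bjerve, S. (1977). Error bounds for linear combinations of order statistics. \emph{Ann. Statist.} 5, 357--369.

\bibitem{Book} Book, S.A. (1971). Large deviation probabilities for order statistics. \emph{Naval Res. Logist. Quart.} 18, 521--523.

\bibitem{CVV} Callaert, H., Vandemaele, M., Veraverbeke, N. (1982). A Cram\'er type large deviation theorem for trimmed linear combinations of order statistics. \emph{Comm. Statist. Theory Methods} 11, 2689--2698.

\bibitem{Falk84} Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. \emph{Ann. Statist.} 12, 261--268.

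\bibitem{Falk85} Falk, M. (1985). Asymptotic normality of the kernel quantile estimator. \emph{Ann. Statist.} 13, 428--433.

\bibitem{Fan} Fan, X. (2023). Sharp moderate and large deviations for sample quantiles. arXiv:2306.15980.

\bibitem{FGL} Fan, X., Grama, I., Liu, Q. (2015). Sharp large deviation results for sums of independent random variables. \emph{Sci. China Math.} 58, 1939--1958.

\bibitem{Gatto} Gatto, R. (2019). Saddlepoint approximation for data in simplices: a review with new applications. \emph{Stats} 2, 121--147.

\bibitem{Grib} Gribkova, N. (2017). Cram\'er type large deviations for trimmed $L$-statistics. \emph{Probab. Math. Statist.} 37, 101--118.

\bibitem{GOR} Groeneboom, P., Oosterhoff, J., Ruymgaart, F.H. (1979). Large deviation theorems for empirical probability measures. \emph{Ann. Probab.} 7, 553--586.

\bibitem{HD} Harrell, F.E., Davis, C.E. (1982). A new distribution-free quantile estimator. \emph{Biometrika} 69, 635--640.

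\bibitem{HJQZ} Helmers, R., Jing, B.-Y., Qin, G., Zhou, W. (2004). Saddlepoint approximations to the trimmed mean. \emph{Bernoulli} 10, 465--501.

\bibitem{MP} Maesono, Y., Penev, S. (2011). Edgeworth expansion for the kernel quantile estimator. \emph{Ann. Inst. Statist. Math.} 63, 617--644.

\bibitem{Nev} Nevzorov, V.B. (1984). Large deviations for sample quantiles. \emph{J. Soviet Math.} 24, 580--584.

\bibitem{Ran} Ranneby, B. (1984). The maximum spacing method. An estimation method related to the maximum likelihood method. \emph{Scand. J. Statist.} 11, 93--112.

\bibitem{Reiss} Reiss, R.-D. (1980). Estimation of quantiles in certain nonparametric models. \emph{Ann. Statist.} 8, 87--105.

\bibitem{SM} Sheather, S.J., Marron, J.S. (1990). Kernel quantile estimators. \emph{J. Amer. Statist. Assoc.} 85, 410--416.

\bibitem{VV} Vandemaele, M., Veraverbeke, N. (1982). Cram\'er type large deviations for linear combinations of order statistics. \emph{Ann. Probab.} 10, 423--434.

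\bibitem{Xiang} Xiang, X. (1995). A Berry--Esseen theorem for the kernel quantile estimator with application to studying the deficiency of quantile estimators. \emph{Ann. Inst. Statist. Math.} 47, 237--251.

\bibitem{XM} Xu, S., Miao, Y. (2011). Limit behaviors of the deviation between the sample quantiles and the quantile. \emph{Filomat} 25(2), 197--206.

\end{thebibliography}
\end{document}
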